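\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm H}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\WL}{\mathsf{WL}}
\newcommand{\fs}{f^\star}
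\newcommand{\blind}{\textsc{BlindBoost}}

\title{Boosting Vector-Valued Prediction\\ without Observing the Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting concentrates on the examples that are predicted badly, so it presumes
that the data reveal which examples these are. In noisy regression and in
conditional density estimation they do not. We determine when weak
learnability implies strong learnability if the targets are never observed and
the data pass through an arbitrary, unknown noise channel. For every divergence
with compact balls, the implication holds if and only if the divergence has a
geometric property that we call $(\alpha,\beta)$-stability of order one. For
every norm on $\R^d$, noise raises the optimal enlargement factor $\beta$ by
exactly $2$. In every metric space, a weak learner that uses $m$ examples and is
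$\eps$-accurate with probability $51\%$ can be made $6\eps$-accurate on all but
a $\tau$ fraction of the covariates with $\widetilde O(m^2/\tau)$ examples. We
prove a matching lower bound up to logarithmic factors. Thus the cost of
boosting, which is linear in $m$ for observed targets, becomes quadratic. For
conditional density estimation from one outcome per covariate, $\TV$ and $\Hel$
can be boosted with no dependence on the number $d$ of outcomes, whereas the
optimal enlargement factor for $\sqrt{\KL}$ is $\Theta(\sqrt{\log d})$.
\end{abstract}

\section{Introduction}

The founding theorem of boosting says that a classifier slightly better than
chance, if it can be learned under every covariate distribution, can be
improved to any accuracy \citep{schapire1990,freund1995,freund1997}.
\citet{kegl2003} carried this principle to regression by counting a prediction
as correct when it is within a tolerance $\eps$ of the target.
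\citet{qian2026} extended it to vector-valued targets under a general
divergence. They showed that a weak learner with accuracy above $\alpha$ at
tolerance $\eps$ can be boosted at tolerance $\beta\eps$ whenever the divergence
is $(\alpha,\beta)$-stable by geometric median, and they applied this to
regression and to conditional density estimation.

All of these algorithms compare each prediction with its target. For
conditional density estimation, this means that every training covariate must
come with its entire conditional distribution. A statistician receives one draw
from that distribution, and in regression one noisy response. The booster then
cannot tell where it is wrong. Reweighting by the observed responses does not
repair this: it changes their conditional law and voids the guarantee of the
weak learner. Boosting from noisy data was raised as a problem by
\citet{schapire1990}, and has since been studied mainly for particular noise
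models in classification.

We answer the statistical form of this question for all noise models at once.
We assume nothing about how an observation is related to its target, except
that some weak learner can make use of it. The booster does not know the
channel, has no estimate of its own loss, and is given no hypothesis class.

Two ideas make boosting possible. First, although we cannot run a classical
booster, we can list all the ensembles that it might have produced. Second, the
weak learner can choose among them. The set of covariates on which two ensembles
are incompatible is computable without targets, and a weak learner trained on
that set sides with the correct ensemble more often than not. The limits of
boosting are then geometric. Call two targets \emph{adjacent} if a single
prediction is within tolerance of both. With observed targets, the aggregate
must be close to every target that more than an $\alpha$ fraction of the
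ensemble fits. Without them, it must also be close to everything adjacent to
such a target. We prove that this one extra step is both necessary and
sufficient.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Boosting through an arbitrary channel.}
\begin{itemize}
\item We characterize the triples $(\dv,\alpha,\beta)$ for which weak
learnability implies strong learnability under every channel
(Theorem~\ref{thm:char}). Necessity holds against all learning algorithms.
\item Our algorithm \blind{} reaches exceedance loss $\tau$ with
$O(m^2\tau^{-1}\log^2(1/\tau))$ examples, for fixed edge and confidence, where
$m$ is the sample size of the weak learner (Theorem~\ref{thm:rate}). It works in
every metric space with $\beta=6$, and for classification with no enlargement.
\item In the worst case every learner needs $\Omega(m^2\tau^{-1}\log(1/\tau))$
examples when $\tau\le1/m$, and at most a factor $\log\log m$ fewer for larger
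$\tau$ (Theorem~\ref{thm:lower}). \blind{} calls the weak learner a number of
times exponential in $m$, and so must every black-box booster
(Proposition~\ref{prop:calls}).
\end{itemize}
\item \textbf{The price of noise for specific divergences.}
\begin{itemize}
\item For every norm on $\R^d$ and every concentration level, the optimal
enlargement factor is the noiseless one plus $2$. On the real line it is $3$
(Proposition~\ref{prop:metric}).
\item Conditional density estimators can be boosted from single outcomes under
$\TV$ and $\Hel$ with dimension-free guarantees (Proposition~\ref{prop:tv}).
Under $\sqrt{\KL}$, an enlargement of order $\sqrt{\log d}$ is necessary and
sufficient (Proposition~\ref{prop:kl}).
\end{itemize}
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets
up the model. Section~\ref{sec:alg} describes \blind. Section~\ref{sec:main}
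defines stability and proves the characterization, the rate and the lower
bounds. Section~\ref{sec:specific} treats norms and conditional densities.

\section{Related Work}\label{sec:related}

\paragraph{Boosting with observed targets.}
The exceedance loss for general divergences, and the idea of a stability
condition with a concentration level and an enlargement factor, come from
\citet{qian2026}, who build on \citet{kegl2003} and \citet{minsker2015}.
Majority-based aggregation in metric spaces goes back to
\citet{nemirovski1983}; see also \citet{hsu2016}. \citet{bressan2025}
characterize boostability for cost-sensitive losses on finite label sets through
random guessing. The noiseless part of Theorem~\ref{thm:char} is the analogue of
their result for exceedance losses, and we include it for comparison. The sample
complexity of noiseless binary boosting is studied by \citet{larsen2022},
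\citet{blanc2024} and \citet{dacunha2026b}.

\paragraph{Boosting with noisy or indirect labels.}
\citet{kalai2005} boost under random classification noise, and
\citet{diakonikolas2021} under Massart noise. Both reach error close to the noise
rate, and both show that efficient black-box boosters cannot go below it if
one-way functions exist. If computation is ignored, weak and strong learnability
coincide in these two models by VC theory, since the target minimizes an
observable loss. Agnostic boosting \citep{dacunha2025,dacunha2026a} also concerns
an observable loss. Our model provides neither such a loss nor a dimension.
\citet{makhija2024} prove impossibility results for boosting from aggregate
labels, and \citet{hanneke2026} show that learning from one correct answer can be
much harder than learning from the set of all correct answers.

\paragraph{Covers, tournaments and density estimation.}
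Rates for conditional density estimation are usually derived from the entropy of
a known class \citep{bilodeau2023}. We construct a finite cover from the weak
learner instead. Enumerating the possible inputs of an algorithm and then
selecting among its outputs is the strategy of \citet{ashtiani2020},
\citet{hopkins2022} and \citet{dacunha2025}. They select by an empirical loss or
by Scheff\'e-type tests \citep{devroye2001}. Our tournament follows the
Scheff\'e pattern, but its tests are carried out by the weak learner.
Lemma~\ref{lem:pool} adapts boosting by filtering with bounded weights
\citep{freund1995,servedio2003}. The proof of Theorem~\ref{thm:char} trains on
the cells of a partition, as branching-program boosters do \citep{mansour2002},
and uses a random-window argument in the spirit of \citet{drucker2013}.

\section{Preliminaries}\label{sec:prelim}

There are three spaces: covariates lie in $\cX$, observations in $\cO$, and
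targets and predictions in $\cY$. A divergence is a map
$\dv:\cY\times\cY\to[0,\infty]$ with $\dv(y,y)=0$. It need not be symmetric or
satisfy a triangle inequality. Its balls are $B_r(z)=\{y:\dv(z,y)\le r\}$. We say
that $\dv$ has \emph{compact balls} if all of them are compact in some Hausdorff
topology on $\cY$. This holds for norms on $\R^d$, and for $\TV$, $\Hel$ and
$\sqrt{\KL}$ on the simplex $\Delta_d$. We fix a tolerance $\eps\ge0$, a
concentration level $\alpha\in[\frac12,1)$ and an enlargement factor $\beta$.
Logarithms are natural unless a base is shown. As usual, the sets and selections
that occur are assumed measurable. All our lower bounds use countable $\cX$ and
$\cO$.

An \emph{instance} consists of a target $\fs:\cX\to\cY$ and a channel $K$, which
assigns to each $x$ a distribution $K(\cdot\mid x)$ on $\cO$. An \emph{example
from} a covariate distribution $Q$ is a pair $(X,O)$ with $X\sim Q$ and
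$O\sim K(\cdot\mid X)$. A \emph{problem} is any set of instances. A problem has
\emph{observed targets} if $O=\fs(X)$ always. In regression, $\fs(x)$ is the mean
of $K(\cdot\mid x)$. In conditional density estimation, $\fs(x)=K(\cdot\mid x)$.
We write $D$ for the covariate distribution of the data, and measure a predictor
$f:\cX\to\cY$ by its exceedance loss
\[
L_r(f)=D\{x:\dv(\fs(x),f(x))>r\}.
\]

\begin{definition}[Weak and strong learning]
A \emph{weak learner} for a problem, with parameter $\alpha'$ and sample size
$m$, is a randomized map $\WL$ from $m$ examples to a predictor $h$ with the
following property. For every instance of the problem and every $Q$, if the
examples are drawn independently from $Q$ and $X\sim Q$ is independent of them,
then
\[
\Pr\{\dv(\fs(X),h(X))\le\eps\}\ge\alpha'.
\]
If $\alpha'=\alpha+\zeta$ with $\zeta>0$, we call $\zeta$ the \emph{edge}. The
problem is \emph{strongly learnable at radius $r$} if for all $\tau,\delta>0$
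there are a sample size and a learner whose output $f$ satisfies
$\Pr\{L_r(f)\le\tau\}\ge1-\delta$ for every instance and every $D$.
\end{definition}

The weak guarantee is averaged over the training sample. It holds, in particular,
if the accuracy of $h$ is at least $\alpha+2\zeta$ with probability at least
$1-\zeta$. The predictors returned by $\WL$ are unrestricted.

We often use the following fact about \emph{filtering}. Take independent examples
from $D$, and keep each with a probability $w(X)$ that depends only on its
covariate. Given the set of kept indices, the kept examples are independent
examples from $Q$, where $dQ\propto w\,dD$. The channel is unchanged, so the weak
guarantee applies to them.

\section{A Boosting Algorithm That Never Sees a Target}\label{sec:alg}

\subsection{Cores and Centers}

An \emph{ensemble} is a finitely supported probability distribution $\eta$ on
$\cY$. Points $z,z'\in\cY$ are \emph{adjacent} if
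$B_\eps(z)\cap B_\eps(z')\ne\emptyset$. Every point is adjacent to itself.

\begin{definition}[Cores and centers]
The \emph{cores} of an ensemble $\eta$ are
\[
Z_0(\eta)=\{z:\eta(B_\eps(z))>\alpha\},\qquad
Z_{j+1}(\eta)=\{z: z\text{ is adjacent to a point of }Z_j(\eta)\}.
\]
An \emph{order-$j$ center} of $\eta$ is a point $g\in\cY$ with
$\dv(z,g)\le\beta\eps$ for all $z\in Z_j(\eta)$.
\end{definition}

Two sets of weight greater than $\frac12$ intersect. Therefore
\begin{equation}\label{eq:adj}
\text{any two points of $Z_0(\eta)$ are adjacent.}
\end{equation}

\subsection{The Algorithm \blind}

Let $\WL$ have edge $\zeta$ and sample size $m$. A \emph{pool of precision}
$\sigma\in(0,\frac14)$ is built as follows. Put
\[
T=\lceil5\zeta^{-2}\log(1/\sigma)\rceil,\qquad b=\lceil\zeta mT/\sigma\rceil .
\]
Draw $T$ batches of $b$ examples. Run $\WL$ on every subsequence of length $m$ of
batch $t$, each time with fresh randomness, and let $\cH_t$ be the list of
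outputs. A \emph{candidate} is a tuple
$k=(h_1,\dots,h_T)\in\cH_1\times\dots\times\cH_T$. Let $\eta_k(x)$ be the
ensemble giving weight $1/T$ to each of $h_1(x),\dots,h_T(x)$.

Candidate $k$ can be read as the claim that $\fs(x)\in Z_0(\eta_k(x))$. Where the
claim is true, every correct prediction belongs to
\[
G_k(x)=\bigcup_{z\in Z_0(\eta_k(x))}B_\eps(z).
\]
Two candidates are compared on their \emph{conflict set}
$A_{kl}=\{x:G_k(x)\cap G_l(x)=\emptyset\}$, which does not involve $\fs$.
Algorithm~\ref{alg} states the procedure. Decreasing $\tau$ by at most a factor
of two, we assume that $1/\tau$ is an integer. The algorithm uses the
observations only by passing them to $\WL$.

\begin{algorithm}[ht]
\caption{\blind}\label{alg}
\begin{algorithmic}[1]
\Require Weak learner $\WL$ with edge $\zeta$ and sample size $m$, loss level
$\tau$, confidence $\delta$.
\State Build $\lceil\log_2(2/\delta)\rceil$ independent pools of precision
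$\sigma=\zeta\tau/64$. Let $N$ be the total number of candidates.
\State Set $q=\lceil2\zeta^{-2}\log(4N/\delta)\rceil$ and $M=q(m+1)$. Draw
$4M/\tau$ fresh examples.
\For{each pair $\{k,l\}$ such that at least $M$ fresh covariates lie in $A_{kl}$}
\State Split the first $M$ such examples into $q$ groups of $m+1$.
\State In each group, train $h$ by $\WL$ on the first $m$ examples, and let $X$ be
the last covariate.
\State The group votes for $k$ if $h(X)\in G_k(X)$, and for $l$ if
$h(X)\in G_l(X)$.
\State A candidate with more than $q/2$ votes \emph{beats} the other.
\EndFor
\State Choose an unbeaten candidate $l$, or any candidate if there is none.
\State Output the predictor $f$ that maps $x$ to an order-two center of
$\eta_l(x)$.
\end{algorithmic}
\end{algorithm}

\section{Higher-Order Stability and Boosting Guarantees}\label{sec:main}

\begin{definition}[$(\alpha,\beta)$-stability of order $j$]
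The divergence is \emph{$(\alpha,\beta)$-stable of order $j$}, at the fixed
tolerance $\eps$, if every ensemble has an order-$j$ center.
\end{definition}

Order zero is the condition of \citet{qian2026}, with a strict inequality and
with any aggregation rule allowed in place of the geometric median. Order one
decides whether boosting survives noise.

\begin{theorem}[Characterization]\label{thm:char}
Let $\dv$ have compact balls.
\begin{enumerate}[label=(\roman*)]
\item Every problem that has a weak learner with parameter greater than $\alpha$
is strongly learnable at radius $\beta\eps$ if and only if $\dv$ is
$(\alpha,\beta)$-stable of order one.
\item The same holds for all problems with observed targets if and only if $\dv$
is $(\alpha,\beta)$-stable of order zero.
\end{enumerate}
The ``if'' directions do not need compactness. They are achieved by black-box
algorithms whose sample size depends only on $m,\zeta,\tau,\delta$.
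\end{theorem}

The sample size in our proof of (i) is finite but very large. One more order of
stability gives a rate that is nearly optimal in $m$ and $\tau$.

\begin{theorem}[Rate]\label{thm:rate}
Let $\dv$ be $(\alpha,\beta)$-stable of order two, and let $\WL$ have parameter
$\alpha+\zeta$ and sample size $m$. For every instance of the problem and every
$D$, the output of \blind{} satisfies $L_{\beta\eps}(f)\le\tau$ with probability
at least $1-\delta$. The number of examples used is
\[
O\!\left(\frac{m\,(m+\log(1/\delta))}{\zeta^4\,\tau}\,
\log^2\frac1{\zeta\tau}\right),
\]
with an absolute implied constant.
\end{theorem}

Both proofs start from the fact that a pool contains a good candidate. Let
\[
E_k=\{x:\fs(x)\notin Z_0(\eta_k(x))\}
\]
be the set on which the claim of candidate $k$ fails.

\begin{lemma}\label{lem:pool}
A pool of precision $\sigma$ satisfies $\E\min_kD(E_k)\le2\sigma$.
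\end{lemma}

\begin{proof}
We choose $h_t\in\cH_t$ for $t=1,\dots,T$ by a random procedure that knows $\fs$.
Let $\lambda=\zeta/2$ and $U_0\equiv1$. In round $t$, call $x$ \emph{active} if
$U_{t-1}(x)\le1/\sigma$. Filter batch $t$ with
\[
w_t(x)=\sigma U_{t-1}(x)\,\ind\{x\text{ is active}\}.
\]
Write $p_t=\int w_t\,dD$ and $dQ_t=w_t\,dD/p_t$, with $Q_t$ arbitrary if $p_t=0$.
If at least $m$ examples are kept, let $h_t$ be the member of $\cH_t$ trained on
the first $m$ of them. Otherwise let $h_t$ be any member. Put
\[
R_t(x)=\ind\{h_t(x)\in B_\eps(\fs(x))\},\qquad
\phi_t(x)=\lambda\bigl(\alpha+\lambda-R_t(x)\bigr).
\]
Set $U_t=U_{t-1}e^{\phi_t}$ at active points and $U_t=U_{t-1}$ elsewhere. Then
\[
\int U_t\,dD-\int U_{t-1}\,dD=\frac{p_t}{\sigma}\int(e^{\phi_t}-1)\,dQ_t .
\]
Since $|\phi_t|\le\lambda\le\frac14$, we have
$e^{\phi_t}-1\le\phi_t+\lambda^2\le\zeta$. Condition on the earlier rounds. Given
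that at least $m$ examples are kept, the weak guarantee yields
$\E\int\phi_t\,dQ_t\le\lambda(\lambda-\zeta)=-\lambda^2$, so the expected
increment is at most zero. By Lemma~\ref{lem:bin} in the appendix, the other case
contributes at most
\[
\frac{\zeta}{\sigma}\,p_t\Pr\{\Bin(b,p_t)<m\}\le\frac{\zeta m}{\sigma b}\le\frac1T .
\]
Hence $\E\int U_T\,dD\le2$, and so $\E\,D\{U_T>1/\sigma\}\le2\sigma$. If
$U_T(x)\le1/\sigma$, then $x$ was active in every round, and
\[
\frac1T\sum_{t=1}^TR_t(x)\ge\alpha+\lambda-\frac{\log(1/\sigma)}{\lambda T}>\alpha .
\]
Thus $E_k\subseteq\{U_T>1/\sigma\}$ for $k=(h_1,\dots,h_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:pool} and Markov's inequality, each pool contains, with
probability at least $\frac12$, a candidate $k$ with
$D(E_k)\le4\sigma=\zeta\tau/16$. Some pool does so with probability at least
$1-\delta/2$. Condition on the pools and fix such a $k$. For each $l\ne k$ we
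bound three events.
\begin{itemize}
\item If $D(A_{kl})<\tau/8$, the expected number of fresh covariates in $A_{kl}$
is below $M/2$. By Chernoff's bound, the pair is compared with probability at
most $e^{-M/6}$.
\item If $D(A_{kl})>\tau/2$, that expectation exceeds $2M$. The pair fails to be
compared with probability at most $e^{-M/4}$.
\item Suppose $D(A_{kl})\ge\tau/8$ and the pair is compared. The groups consist of
independent examples from $D(\cdot\mid A_{kl})$. If $h(X)\in B_\eps(\fs(X))$ and
$X\notin E_k$, the group votes for $k$, and therefore not for $l$. This has
probability at least $\alpha+\zeta-D(E_k)/D(A_{kl})\ge\frac12+\frac\zeta2$. By
Hoeffding's inequality, $k$ fails to beat $l$ with probability at most
$e^{-q\zeta^2/2}$.
\end{itemize}
Each bound is at most $\delta/(4N)$, and at most two apply to any $l$. So with
probability at least $1-\delta/2$, candidate $k$ is unbeaten and beats every $l$
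with $D(A_{kl})>\tau/2$. The chosen $l$ then satisfies $D(A_{kl})\le\tau/2$. This
is also true if $l=k$, because $A_{kk}\subseteq E_k$.

Let $x\notin A_{kl}\cup E_k$. Since $G_k(x)$ meets $G_l(x)$, some
$z\in Z_0(\eta_k(x))$ is adjacent to a point of $Z_0(\eta_l(x))$. Since
$\fs(x)\in Z_0(\eta_k(x))$, it is adjacent to $z$ by \eqref{eq:adj}. Therefore
$\fs(x)\in Z_2(\eta_l(x))$ and $\dv(\fs(x),f(x))\le\beta\eps$. It follows that
$L_{\beta\eps}(f)\le\tau/2+\zeta\tau/16\le\tau$.

To count examples, let $\Lambda=\log(1/(\zeta\tau))$. Then
$T=O(\Lambda/\zeta^2)$ and $b=O(mT/\tau)$, so each pool uses
$Tb=O(m\Lambda^2/(\zeta^4\tau))$ examples. It has
$\binom bm^T\le(eb/m)^{mT}=\exp(O(m\Lambda^2/\zeta^2))$ candidates. Hence
$q=O(m\Lambda^2/\zeta^4+\zeta^{-2}\log(2/\delta))$. Adding the $4q(m+1)/\tau$
fresh examples gives the stated bound.
\end{proof}

\subsection{Proof of the Characterization}

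To save one step of adjacency we replace the tournament by a different
algorithm. It groups together covariates at which the predictions overlap in the
same way, and trains the weak learner separately on each group.

The \emph{type} of $x$ with respect to predictors $g_1,\dots,g_v$ is the set
\[
\Bigl\{\bigl(\ind\{g_i(x)\in B_\eps(z)\}\bigr)_{i\le v}:\ z\in\cY\Bigr\}
\subseteq\{0,1\}^v .
\]
It lists the patterns of correct and incorrect predictions that are possible at
$x$, and it does not involve $\fs$. There are at most $2^{2^v}$ types. The type
with respect to a list determines the type with respect to any sublist.

\begin{proof}[Proof of Theorem~\ref{thm:char}(i), sufficiency]
Let $\WL$ have edge $\zeta$. Put $\kappa=\zeta\tau\delta/18$,
$I=\lceil2\zeta^{-2}\log(1/\kappa)\rceil$ and $W=\lceil\kappa^{-2}\rceil$.

\emph{Step 1: the algorithm.} Build one pool of precision $\kappa$. We define
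further predictors $g_s$ for $0\le s<W^I$. For $0\le s\le W^I$, let $\Pi_s$ be
the partition of $\cX$ by type with respect to all predictors in the pool and
$g_0,\dots,g_{s-1}$. All these partitions have at most $\Gamma$ cells, for a
number $\Gamma$ that depends only on $m,\zeta,\kappa$. At time $s$, draw
$\lceil m\Gamma/\kappa\rceil$ fresh examples. For each cell of $\Pi_s$ that
receives at least $m$ of them, run $\WL$ on the first $m$, and let $g_s$ agree
with its output on that cell. Call the other cells \emph{starved}, and let $g_s$
be a constant there.

Finally draw $u$ uniformly from $\{0,\dots,W^I-1\}$. For $i=1,\dots,I+1$, let
$s_i$ be $u$ rounded down to a multiple of $W^{I+1-i}$, so that
$0=s_1\le\dots\le s_{I+1}=u$. Let $\eta(x)$ give weight $1/I$ to each of
$g_{s_1}(x),\dots,g_{s_I}(x)$. Output an order-one center $f(x)$ of $\eta(x)$.

\emph{Step 2: the ensemble is accurate on average over a typical cell.} Let
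$X\sim D$ be an independent test point. Let $\cF_s$ be generated by all data and
randomness used before time $s$, including the pool, and by the cell of $X$ in
$\Pi_s$. These $\sigma$-algebras increase with $s$ and do not involve $u$. Given
$\cF_s$, the law of $X$ is $D$ conditioned on its cell. Let
$R_s=\ind\{g_s(X)\in B_\eps(\fs(X))\}$. Let $R'_s$ equal $1$ if the cell of $X$ is
starved at time $s$, and $R_s$ otherwise. Filtering, and Lemma~\ref{lem:bin}
summed over the cells, give
\begin{equation}\label{eq:starve}
\E[R'_s\mid\cF_s]\ge\alpha+\zeta,\qquad \E|R'_s-R_s|\le\kappa .
\end{equation}
For each fixed $u$ define
\[
P_i=\E[R'_{s_i}\mid\cF_{s_{i+1}}],\qquad \bar P=\frac1I\sum_{i=1}^IP_i,\qquad
V=\E\Bigl[\frac1I\sum_{i=1}^IR_{s_i}\Bigm|\cF_{u+1}\Bigr].
\]
The variable $P_i$ lies in $[0,1]$, is $\cF_{s_{i+1}}$-measurable, and satisfies
$\E[P_i\mid\cF_{s_i}]\ge\alpha+\zeta$. The Azuma--Hoeffding inequality gives
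\begin{equation}\label{eq:azuma}
\Pr\{\bar P<\alpha+\zeta/2\}\le e^{-I\zeta^2/2}\le\kappa .
\end{equation}

The random choice of $u$ makes $V$ close to $\bar P$. Fix $i\le I$ and the value
of $s_i$, put $w=W^{I-i}$, and consider the martingale
$Y_t=\E[R'_{s_i}\mid\cF_t]$. Given $s_i$, we have $s_{i+1}=s_i+jw$ with $j$ uniform
on $\{0,\dots,W-1\}$, and $s_{i+1}\le u+1\le s_{i+1}+w$. Martingale increments are
orthogonal, so averaging over $u$ yields
\[
\E(Y_{u+1}-Y_{s_{i+1}})^2\le\frac1W\sum_{j=0}^{W-1}
\E\bigl(Y_{s_i+(j+1)w}-Y_{s_i+jw}\bigr)^2\le\frac1W\le\kappa^2 .
\]
Together with \eqref{eq:starve}, this shows $\E|V-\bar P|\le2\kappa$. By
\eqref{eq:azuma} and Markov's inequality,
\[
\Pr\{V<\alpha+\zeta/4\}\le\kappa+8\kappa/\zeta .
\]

\emph{Step 3: from the cell to the test point.} Let $k$ minimize $D(E_k)$ in the
pool, and let $C$ be the cell of $X$ in $\Pi_{u+1}$. By Lemma~\ref{lem:pool},
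$\E\,D(E_k\mid C)=\Pr\{X\in E_k\}\le2\kappa$. So, outside an event of probability
at most $3\kappa+16\kappa/\zeta\le\tau\delta$,
\[
V\ge\alpha+\zeta/4,\qquad D(E_k\mid C)<\zeta/4,\qquad X\notin E_k .
\]
Assume these three statements. The number $V$ is the mean of
$\eta(x)\bigl(B_\eps(\fs(x))\bigr)\in[0,1]$ under $D(\cdot\mid C)$. This quantity
therefore exceeds $\alpha$ with conditional probability at least $\zeta/4$, and so
it does at some $x'\in C\setminus E_k$. In other words,
\[
\fs(x')\in Z_0(\eta(x'))\cap Z_0(\eta_k(x')).
\]
The points $x'$ and $X$ have the same type with respect to a list containing all
predictors in both ensembles. The pattern that $\fs(x')$ produces at $x'$ is thus
produced at $X$ by some $z\in\cY$, and then
$z\in Z_0(\eta(X))\cap Z_0(\eta_k(X))$. Since $X\notin E_k$, fact \eqref{eq:adj}
shows that $\fs(X)$ is adjacent to $z$. Hence $\fs(X)\in Z_1(\eta(X))$ and
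$\dv(\fs(X),f(X))\le\beta\eps$. We have proved $\E L_{\beta\eps}(f)\le\tau\delta$,
and Markov's inequality finishes the proof.
\end{proof}

For necessity, we hide a rare target behind a signal that looks like noise as
long as no covariate is repeated. We use the fact that $n+1$ independent uniform
draws from $[(n+1)^2]$ are distinct with probability at least $\frac12$.

\begin{proof}[Proof of Theorem~\ref{thm:char}(i), necessity]
Suppose that $\eta$ has no order-one center. By compactness, there are
$z_1,\dots,z_r\in Z_1(\eta)$ with $\bigcap_jB_{\beta\eps}(z_j)=\emptyset$. Choose
$t_j\in Z_0(\eta)$ and $y_j\in B_\eps(z_j)\cap B_\eps(t_j)$. Choose $\zeta>0$ with
$\eta(B_\eps(t_j))\ge\alpha+2\zeta$ for all $j$, and let $p=\zeta/6$.

Let $\cX=\N$ and $\cO=\{0,1\}^r$. There is one instance for each $j\in[r]$ and
$S\subseteq\N$. Its target equals $z_j$ on $S$ and $t_j$ elsewhere. In the
observation at $x$, bit $j$ equals $\ind\{x\in S\}$, and the other bits are fresh
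independent Bernoulli$(p)$ variables.

The weak learner uses a sample size $m$ with $2re^{-2mp^2}\le\zeta/2$. If some bit
$i$ has empirical mean above $2p$, it outputs the constant $y_i$ for the first
such $i$. Otherwise it outputs a constant drawn from $\eta$. With probability at
least $1-\zeta/2$, all empirical means are within $p$ of their expectations, so
only bit $j$ can pass the threshold. If it does, the output $y_j$ is correct
everywhere. If it does not, then $Q(S)\le3p$, and the output is correct with
probability at least $\alpha+2\zeta-3p$. The weak learner therefore has parameter
$\alpha+\zeta$.

Now take any learner with $n$ examples. Let $D$ be uniform on $[(n+1)^2]$, let $j$
be uniform, and put each point in $S$ independently with probability $p$.
Condition on the training covariates and the test covariate $X$ being distinct.
Then all observed bits are independent Bernoulli$(p)$ variables, whatever $j$ is.
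So the prediction $f(X)$, the index $j$ and the event $\{X\in S\}$ are
independent. Every prediction lies outside some $B_{\beta\eps}(z_j)$. Hence
$\E L_{\beta\eps}(f)\ge p/(2r)$ on average over the instances, and therefore for
some instance. The bound does not depend on $n$, so the problem is not strongly
learnable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}(ii)]
With observed targets, the learner can itself run the procedure in the proof of
Lemma~\ref{lem:pool} and output order-zero centers. This gives
$\E L_{\beta\eps}(f)\le2\sigma$ from
$Tb=O(m\zeta^{-3}\sigma^{-1}\log^2(1/\sigma))$ examples.

Conversely, if $\eta$ has no order-zero center, choose
$z_1,\dots,z_r\in Z_0(\eta)$ with $\bigcap_jB_{\beta\eps}(z_j)=\emptyset$, and allow
all targets $\N\to\{z_1,\dots,z_r\}$. A constant drawn from $\eta$ is a weak
learner with parameter $\min_j\eta(B_\eps(z_j))>\alpha$. For independent uniform
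target values and $D$ uniform on $[(n+1)^2]$, every learner with $n$ examples has
expected loss at least $1/(2r)$.
\end{proof}

\subsection{Lower Bounds on Examples and Calls}

With observed targets, the sample size just obtained is linear in $m$. We now show
that the square in Theorem~\ref{thm:rate} is the true cost of noise. In this
subsection, $y_0,y_1\in\cY$ are any two points with
$B_{\beta\eps}(y_0)\cap B_{\beta\eps}(y_1)=\emptyset$. All targets and weak
predictions take these two values, which we abbreviate to $0$ and $1$.

\begin{theorem}[Quadratic lower bound]\label{thm:lower}
For every $\alpha'\in(\frac12,1)$ there are $c,\tau_0,m_0>0$ with the following
property. For all $m\ge m_0$ and $\tau\le\tau_0$, there is a problem that has a
weak learner with parameter $\alpha'$ and sample size $m$, and there is a
distribution $D$, such that every learner that achieves
$\Pr\{L_{\beta\eps}(f)\le\tau\}\ge\frac12$ on all instances uses
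\[
n\ \ge\ c\,\frac{m^2\log(1/\tau)}{\tau\,\log\bigl(2+\log m/\log(1/\tau)\bigr)}
\]
examples. The learner may know the problem and $D$.
\end{theorem}

In the construction, the target is one of exponentially many functions, and each
example carries very little information about it. The weak learner can almost
always tell from its covariates that only a few of these functions matter. When it
cannot, a secret-sharing scheme hands it the answer. Under $D$, this scheme is
unlikely to help on any subset of the sample.

\begin{proof}
Let $\xi=(1-\alpha')/4$, $\ell=\lfloor m/2\rfloor$ and $p=2\tau$. Choose $\tau_0$
so that $p^{\xi/4}\le\frac12$. Set
\[
N=\lfloor p^{-\xi\ell/4}\rfloor\ge2^\ell,\qquad
r=\Bigl\lceil\frac2\xi\Bigl(2+\frac{\log(18m)}{\log(1/p)}\Bigr)\Bigr\rceil,\qquad
a=\frac1\xi\sqrt{\frac{\log r}{\ell}} .
\]
Choose $m_0$ so that $a\le\frac12$, $\ell\ge8$ and $e^{-2\ell\xi^2}\le\xi$.

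\emph{Step 1: the problem.} Let $\cX=\{0,1\}^N$, with coordinates indexed by
$\mathbb Z_N$. Given $\ell$ covariates, call a coordinate \emph{heavy} if it equals
$1$ in at least $\xi\ell$ of them. Call the covariates \emph{crowded} if at least
$r$ coordinates are heavy. A \emph{party} is a pair $(x,u)$ of a covariate and a tag
$u\in\{1,\dots,\lceil\ell^2/\xi\rceil\}$. A set of $\ell$ parties is crowded if its
covariates, counted with multiplicity, are crowded.

An instance is specified by $\theta\in\mathbb Z_N$ and, for every crowded set $U$,
by shares $(s_{U,v})_{v\in U}$ in $\mathbb Z_N$ that sum to $\theta$. Its target is
$\fs(x)=x_\theta$. The observation at $x$ consists of a uniform tag $u$, all shares
of the party $(x,u)$, and an independent sign $V\in\{\pm1\}$ with mean
$a(2x_\theta-1)$.

\emph{Step 2: the weak learner.} The first $\ell$ examples have distinct tags except
with probability at most $\xi$. Assume that they do. If they are crowded, add the
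corresponding shares and output $x\mapsto x_\theta$. Otherwise, list the zero
function and the functions $x\mapsto x_i$ for heavy $i$. The list has at most $r$
members. Output the member $h$ that maximizes the average of $V(2h(X)-1)$ over the
next $\ell$ examples.

This average has mean $a(1-2Q\{h\ne\fs\})$, and its terms lie in $[-1,1]$. By the
maximal inequality for sub-Gaussian variables, the expected error of the output
exceeds the least error in the list by at most
$\frac1{2a}\sqrt{2\log(r)/\ell}\le\xi$. If $Q\{x_\theta=1\}\le2\xi$, the zero
function has error at most $2\xi$. Otherwise $\theta$ is heavy except with
probability at most $e^{-2\ell\xi^2}\le\xi$. In both cases the total error
probability is at most $4\xi=1-\alpha'$.

\emph{Step 3: the shares are useless under $D$.} Under $D$, let the coordinates be
independent Bernoulli$(p)$ variables. We may assume $n\le m^2/p^2$, since otherwise
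the claim holds for small $c$. For $\ell$ draws from $D$, the coordinates are heavy
independently, each with probability at most
$2^\ell p^{\xi\ell}\le p^{3\xi\ell/4}$. So the probability that some $\ell$ of the
$n$ examples are crowded is at most
\[
\binom n\ell\bigl(Np^{3\xi\ell/4}\bigr)^r
\le\Bigl(\frac{9m}{p^2}\,p^{\xi r/2}\Bigr)^{\ell}\le2^{-\ell}\le\frac14 .
\]
Draw $\theta$ uniformly, and draw the shares uniformly subject to their sums. If no
$\ell$ examples are crowded, every crowded set has an unobserved party. The distinct
observed shares are then uniform and independent of each other, of $\theta$, and of
the rest of the data, so they can be simulated. Consequently, some learner that sees
only covariates and signs achieves loss at most $\tau$ with probability at least
$\frac14$.

\emph{Step 4: the signs reveal little.} Two distinct targets differ on a set of
measure $2p(1-p)>2\tau$. A predictor with loss at most $\tau$ therefore determines
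$\theta$. The KL divergence from the law of the covariates and signs under $\theta$
to the law in which every sign has mean $-a$ is
\[
np\,a\log\frac{1+a}{1-a}\le3npa^2 .
\]
This bounds their mutual information with $\theta$. Fano's inequality gives
$3npa^2\ge\frac14\log N-\log2\ge\frac18\log N$. As
$\log N\ge\frac18\xi\ell\log(1/p)$, we conclude that
\[
n\ge\frac{\xi^3\ell^2\log(1/p)}{192\,p\log r},
\]
which is the claimed bound.
\end{proof}

The theorem applies to scalar regression with bounded responses. Take $y_1=y$ and
$y_0=-y$ with $y>\beta\eps$. Encode the tag and the shares injectively as a number
$\omega\in(0,1)$, and let $\chi$ be an independent uniform sign. The response
$(y/a)(V+\chi\omega)$ has conditional mean $\fs(x)$ and carries exactly the
information in the original observation.

A \emph{black-box booster} has access to the problem only through $n$ examples and
$q$ calls to $\WL$ on inputs of its choice, where $n$ and $q$ do not depend on the
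problem. For fixed $\zeta$ and $\delta$, \blind{} makes
$\exp(O(m\log^2(1/\tau)))$ calls. The next result, an unconditional relative of the
barrier of \citet{kalai2005}, shows that $\exp(\Omega(m\log(1/\tau)))$ calls are
needed for small $\tau$, however large $n$ is.

\begin{proposition}[Number of calls]\label{prop:calls}
Let $\xi,\tau\in(0,\frac14)$ and $m\ge\xi^{-2}\log(1/\xi)$. Suppose a black-box
booster achieves $\E L_{\beta\eps}(f)\le\tau$ for every problem and every weak
learner with parameter $1-2\xi$ and sample size $m$. Then
$q\ge\tau\,2^{-m}(2\tau)^{-\xi m}$.
\end{proposition}

\begin{proof}
Let $J\ge m^2/\xi$ be an integer and $\cX=\N$. Given $S\subseteq\N$ and a table
$\pi:\N\times[J]\to[J]$, consider the problem whose only instance has target
$\ind\{x\in S\}$ and observation $(u,\pi(x,u))$, with $u$ uniform on $[J]$. Call the
triples $(x,u,\pi(x,u))$ \emph{genuine}. Let $\WL$ return the target if its input
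contains at least $\xi m$ distinct genuine triples with $x\in S$, and zero otherwise.
If $Q(S)\le2\xi$, its error is at most $2\xi$. If $Q(S)>2\xi$, it returns the target
except with probability at most $e^{-2m\xi^2}+m^2/J\le2\xi$.

Let $D$ be uniform on $[J]$, let $\pi$ have independent uniform entries, and put each
point in $S$ independently with probability $p=2\tau$. First run the booster with an
oracle that always returns zero. Its calls and its output are then independent of
$S$, so its expected loss is at least $p$. With probability $1-o(1)$ as $J\to\infty$,
the training covariates are distinct and no call contains a genuine triple from
outside the sample. On that event, each call would make $\WL$ return the target with
probability at most $2^mp^{\xi m}$. If no call does, the run with $\WL$ is identical.
Thus $\tau\ge p-q2^mp^{\xi m}-o(1)$, and we let $J\to\infty$.
\end{proof}

\section{Results for Specific Divergences}\label{sec:specific}

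\subsection{Vector-Valued Prediction}

For classification, with any number of labels, take the $0$--$1$ divergence and
$\eps=0$. Adjacency is then equality, and a strict-majority label is a center of
every order. Theorem~\ref{thm:rate} therefore boosts any accuracy above $\frac12$ to
any accuracy below $1$, under every channel. For $\eps>0$, each order of stability
has an additive cost.

\begin{proposition}[Metrics and norms]\label{prop:metric}
Let $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item Every metric is $(\alpha,2)$-stable of order zero. A metric that is
$(\alpha,\beta)$-stable of order zero is $(\alpha,\beta+2j)$-stable of order $j$.
\item For a norm on $\R^d$, let $\beta_0(\alpha)$ be the least enlargement factor at
which all weak learners with parameter greater than $\alpha$ can be boosted from
observed targets. The least such factor for arbitrary channels is
$\beta_0(\alpha)+2$.
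\end{enumerate}
\end{proposition}

\begin{proof}
Adjacent points are at distance at most $2\eps$. By \eqref{eq:adj}, any point of
$Z_0(\eta)$ is an order-zero center with $\beta=2$; if $Z_0(\eta)$ is empty, every
point is a center. Every point of $Z_j(\eta)$ is within $2j\eps$ of a point of
$Z_0(\eta)$. This proves (i).

For a norm, two points at distance $2\eps$ are adjacent through their midpoint. Let
$g$ be an order-one center with factor $\beta$, and let $t\in Z_0(\eta)$. Write
$t-g=\|t-g\|v$ with $\|v\|=1$. Then $t+2\eps v\in Z_1(\eta)$, so
$\|t-g\|+2\eps\le\beta\eps$. Together with (i), this shows that order-one stability
with factor $\beta$ is equivalent to order-zero stability with factor $\beta-2$. The
least such factors exist by compactness, and Theorem~\ref{thm:char} gives (ii).
\end{proof}

An ensemble with a single point shows that $\beta_0(\alpha)\ge1$. For
$\ell_\infty$, and in particular on the real line, coordinate-wise weighted medians
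give $\beta_0(\alpha)=1$. So for arbitrary channels even a weak learner with accuracy
$0.999$ cannot in general be boosted at a radius below $3\eps$, while accuracy
$0.501$ suffices at radius $3\eps$. For $\ell_2$ and $\alpha>\frac12$, the geometric
median gives $\beta_0(\alpha)\le\alpha/\sqrt{2\alpha-1}$
\citep{minsker2015,qian2026}. The table summarizes the enlargement factors.

\begin{center}
\begin{tabular}{lccc}
\toprule
& optimal, observed targets & optimal, any channel & \blind\\
\midrule
$\R$ and $\ell_\infty$ & $1$ & $3$ & $5$\\
any norm on $\R^d$ & $\beta_0(\alpha)$ & $\beta_0(\alpha)+2$ & $\beta_0(\alpha)+4$\\
any metric & $\le2$ & $\le4$ & $6$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Conditional Density Estimation}

Now let $\cY=\Delta_d$, and let the observation at $x$ be a single draw from
$\fs(x)$. We use $\TV(p,g)=\frac12\|p-g\|_1$,
$\Hel(p,g)=\|\sqrt p-\sqrt g\|_2/\sqrt2$ and $\KL(p,g)=\sum_ip_i\log(p_i/g_i)$. In
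this model the outcomes themselves can also be used to compare candidates, which is
cheaper when $m$ is much larger than $\eps^{-2}$.

\begin{proposition}[Total variation and Hellinger]\label{prop:tv}
Let $\dv\in\{\TV,\Hel\}$ and $\eps,\tau\in(0,\frac12]$, and let $\WL$ have parameter
$\frac12+\zeta$ and sample size $m$. The following guarantees can be achieved with
probability at least $1-\delta$. The implied constants depend only on $\zeta$ and
$\delta$.
\begin{enumerate}[label=(\roman*)]
\item With $O(m^2\tau^{-1}\log^2(1/\tau))$ examples, $L_{6\eps}(f)\le\tau$, and hence
$\int\dv(\fs,f)\,dD\le6\eps+\tau$.
\item For $\TV$, with $O(m\eps^{-2}\tau^{-1}\log^2(1/(\eps\tau)))$ examples,
$L_{8\eps}(f)\le\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both divergences are metrics bounded by $1$, so (i) follows from
Theorem~\ref{thm:rate} and Proposition~\ref{prop:metric} with $\alpha=\frac12$.

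For (ii), modify Algorithm~\ref{alg} as follows. Take $\sigma=\eps\tau/128$ and
$M=\lceil8\eps^{-2}\log(4N/\delta)\rceil$. Let $f_k(x)$ be an order-zero center of
$\eta_k(x)$ with factor $2$, and let $A_{kl}=\{x:\TV(f_k(x),f_l(x))>6\eps\}$. Fix an
order within each pair $k,l$, and let $S_x$ be the set of outcomes to which $f_k(x)$
gives more mass than $f_l(x)$. Give each of the first $M$ examples in $A_{kl}$ the
Scheff\'e score
\[
\ind\{O\in S_X\}-\tfrac12\bigl(f_k(X)(S_X)+f_l(X)(S_X)\bigr)\in[-1,1].
\]
Let $k$ beat $l$ if the total is positive, and let $l$ beat $k$ otherwise. Output
$f_l$ for an unbeaten $l$.

Suppose that $D(E_k)\le4\sigma$ and $D(A_{kl})\ge\tau/8$. At each
$x\in A_{kl}\setminus E_k$, the mean score is at least $3\eps-2\eps=\eps$. Since
$D(E_k\mid A_{kl})\le\eps/4$, the overall mean is at least $\eps/2$. So $k$ loses the
comparison with probability at most $e^{-M\eps^2/8}\le\delta/(4N)$. The case in which
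the good candidate comes second in the pair is symmetric. The two Chernoff bounds in
the proof of Theorem~\ref{thm:rate} are unchanged. Hence, with probability at least
$1-\delta$, the chosen $l$ has $D(A_{kl}\cup E_k)\le\tau$, and
$\TV(\fs,f_l)\le2\eps+6\eps$ outside this set. Finally,
$\log N=O(m\log^2(1/(\eps\tau)))$, and the pools use
$O(m(\eps\tau)^{-1}\log^2(1/(\eps\tau)))$ examples.
\end{proof}

Under $\KL$ no dimension-free guarantee exists, however accurate the weak learner
is. The obstruction occurs for the natural channel of this subsection.

\begin{proposition}[KL]\label{prop:kl}
Let $\dv=\sqrt{\KL}$ on $\Delta_d$, with $d\ge2$ and $0<\eps^2\le\frac12$.
\begin{enumerate}[label=(\roman*)]
\item A weak learner with parameter $\frac12+\zeta$ can be boosted at radius
$30\sqrt{\log(24d)}\,\eps$, with the sample size of Theorem~\ref{thm:rate}.
\item Let $\xi\in(0,\frac12)$, $d-1\ge2/\xi$ and $2\beta^2<\log((d-1)/8)$. Some
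conditional density estimation problem has a weak learner with parameter $1-\xi$ and
sample size $\lceil64\eps^{-4}\xi^{-3}\rceil$, but is not strongly learnable at radius
$\beta\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Like \citet{qian2026}, we pass through the Hellinger distance. Smoothing takes the
place of their density-ratio assumption. Since $\Hel^2\le\KL$, the weak learner is also
one for $\Hel$, so \blind{} reaches Hellinger radius $\rho=6\eps$. Suppose
$\Hel(p,g)\le\rho$. Put $v_i=g_i+\rho^2/d$ and predict $g'=v/(1+\rho^2)$. Let
$c_i=(\sqrt{p_i}-\sqrt{v_i})^2$. Then $\sum_ic_i\le(\sqrt2\rho+\rho)^2\le6\rho^2$, and
\[
\KL(p,g')\le\sum_i\bigl(p_i\log(p_i/v_i)-p_i+v_i\bigr).
\]
If $p_i\le4v_i$, the $i$th term is at most $(p_i-v_i)^2/v_i\le9c_i$. Otherwise
$p_i\le4c_i\le24\rho^2$, so $p_i/v_i\le24d$ and the term is at most $4c_i\log(24d)$.
Summing gives $\KL(p,g')\le24\rho^2\log(24d)\le900\eps^2\log(24d)$.

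(ii) Let $k=d-1$, $s=\eps^2/2$ and $\cX=\N$, and name the outcomes $0,1,\dots,k$. There
is one instance for each $j\in[k]$ and $S\subseteq\N$. At $x$, outcome $j$ has
probability $s\,\ind\{x\in S\}$, every other outcome in $[k]$ has probability $s/k$,
and outcome $0$ has the rest.

The weak learner finds the most frequent outcome $\hat\jmath\in[k]$. It outputs the
constant $g$ with mass $s$ on $\hat\jmath$, mass $s/k$ on every other outcome in $[k]$,
and the rest, which is at least $\frac12$, on $0$. Off $S$, the target $p$ satisfies
$p_i\le g_i$ for $i\in[k]$ and $p_0=g_0+s$. Hence $\KL(p,g)\le s/g_0\le\eps^2$ there. On
$S$, the output equals the target if $\hat\jmath=j$. This settles the case
$Q(S)\le\xi$. If $Q(S)>\xi$, outcome $j$ has marginal probability above $s\xi$, and the
others in $[k]$ have at most $s\xi/2$. The vector of empirical frequencies has mean
squared Euclidean error at most $1/m$. By Markov's inequality,
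$\Pr\{\hat\jmath\ne j\}\le16/(ms^2\xi^2)\le\xi$.

Now take any learner with $n$ examples. Let $D$ be uniform on $[(n+1)^2]$, let $j$ be
uniform, and put each point in $S$ independently with probability $1/k$. Given that the
training and test covariates are distinct, the outcomes have the same law for every
$j$. So the prediction $g=f(X)$, the index $j$ and the event $\{X\in S\}$ are
independent. Let $G=1-g_0$. At least half of the indices $j\in[k]$ satisfy
$g_j\le2G/k$. For such a $j$, set $u_0=0$, $u_j=\log(k/4)$ and $u_i=-\log2$ otherwise.
Then $\sum_ig_i(e^{u_i}-1)\le g_jk/4-G/2\le0$. If $X\in S$, the variational formula for
$\KL$ gives, with $p=\fs(X)$,
\[
\KL(p,g)\ge\sum_ip_iu_i-\log\sum_ig_ie^{u_i}\ge s\log(k/8)>\beta^2\eps^2 .
\]
Hence for every $n$ some instance has $\E L_{\beta\eps}(f)\ge1/(4k)$.
\end{proof}

\section{Conclusion}

Boosting does not require the learner to see its own mistakes. Weak learnability
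implies strong learnability under every noise channel exactly when the divergence is
stable of order one, and every metric is stable of this order with $\beta=4$. In the
worst case over channels, noise has three costs: the enlargement factor of a norm grows
by $2$, the sample size becomes quadratic in that of the weak learner, and the number
of calls becomes exponential.

Some quantitative questions remain open. We have not determined the optimal dependence
on the edge $\zeta$, or the sample complexity at the smallest possible enlargement
factor. For $\tau\le1/m$, a factor $\log(1/\tau)$ separates Theorems~\ref{thm:rate}
and~\ref{thm:lower}. Particular channels can also be cheaper than the worst case, as
Proposition~\ref{prop:tv}(ii) shows.

\appendix
\section{Technical Lemma}

\begin{lemma}\label{lem:bin}
For integers $b,m\ge1$ and $p\in[0,1]$, we have $p\Pr\{\Bin(b,p)<m\}\le m/b$.
\end{lemma}

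\begin{proof}
For $0\le i\le b$,
\[
p\Pr\{\Bin(b,p)=i\}=\frac{i+1}{b+1}\Pr\{\Bin(b+1,p)=i+1\}.
\]
Sum over $i<m$ and use $i+1\le m$.
\end{proof}

\end{document}
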